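# Envelopes: A Quantitative Factorization Criterion for Acyclic Directed Mixed Graph Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive factorization of a directed acyclic graph (DAG) does two jobs. It characterizes the Markov property, and when that property fails, its expected error equals the relative entropy from the distribution to the model. The *m*-connecting factorization of Andrews does the first job for directed maximal ancestral graphs. It does not do the second: on four vertices, its expected error can exceed the relative entropy by an arbitrary amount.

We give a factorization that does the first job exactly and the second up to an additive constant. It applies to every acyclic directed mixed graph on $n$ vertices and every probability measure with a density relative to a $\sigma$-finite product measure. It equates the density with its *envelope*, a minimum of products of conditional densities. Its expected error is within $2n\log^2(2n)$ of the relative entropy to the model, whatever the sample spaces. In the worst case, this bound is optimal up to a factor $O(\log n)$. We also make the theorem of Andrews quantitative and remove its assumption of finite multiinformation. When the multiinformation is finite, we obtain an exact formula for the limiting relative entropy per copy of independent copies. Finally, if no head has more than two vertices, then a small error implies closeness to the model, uniformly over sample spaces. This can fail with a head of size three.

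## 1.0 Introduction

### 1.1 Motivation

A factorization criterion serves in model selection by being evaluated on distributions that violate it. Its value off the model therefore matters as much as its set of solutions. For a graph $\mathcal G$ and a probability measure $P$ with density $f$, the quantity of interest is

$$K_{\mathcal G}(P)\equiv\inf\{D(P\,\|\,Q)\;;\;Q\text{ has a density and is Markov with respect to }\mathcal G\},$$

where $D$ is relative entropy. For an empirical distribution on a finite space, $K_{\mathcal G}$ is the log-likelihood per observation lost by imposing the model. If $\mathcal G$ is a DAG, then $K_{\mathcal G}(P)$ is the expectation of $\log f-\sum_v\log f_{v|\mathrm{pa}(v)}$.

Latent confounding leads to acyclic directed mixed graphs (ADMGs), which include the maximal ancestral graphs (MAGs) without undirected edges, called directed MAGs. The main theorem of Andrews [1, Theorem 4.3.1] characterizes the Markov property of a directed MAG by one equation, assuming finite multiinformation. That work then uses the equation to approximate the maximum likelihood. The theorem identifies when the error of the equation vanishes, but does not relate its size to $K_{\mathcal G}$.

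The two can be far apart. Consider the bi-directed cycle $a\leftrightarrow b\leftrightarrow c\leftrightarrow d\leftrightarrow a$. Let $X_a=X_c$ and $X_b=X_d$ be independent and uniform on $N$ symbols. The expected error of the *m*-connecting factorization is $2\log N$, whereas $K_{\mathcal G}(P)=\log N$. In fact, no fixed linear combination of entropies approximates $K_{\mathcal G}$ with bounded error for this graph; see Sections 3.7 and 4.1.

We replace the linear combination by a minimum. The envelope $g$ of $f$ is computed from conditional densities by a recursion over the heads of $\mathcal G$. Write $\Delta_{\mathcal G}(P)\equiv E_P\log(f/g)$. Our main result, Theorem 3.6.1, holds for every ADMG on $n$ vertices and every $P$ with a density relative to a $\sigma$-finite product measure. It states that $f=g$ characterizes the Markov property and that

$$\Delta_{\mathcal G}(P)-2n\log^2(2n)\;\le\;K_{\mathcal G}(P)\;\le\;\Delta_{\mathcal G}(P)+n\log n .$$

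The constants in the theorem itself depend only on the districts and heads of $\mathcal G$, and they vanish for DAGs. The characterization is the easy part, and the two inequalities are the contribution. The theorem also contains the result of [1], under weaker assumptions and with two-sided bounds in place of an equivalence.

### 1.2 Outline

Section 2 fixes notation and reviews earlier work. Section 3 defines envelopes and proves the main theorem. Section 4 derives an exact asymptotic formula and shows that the additive term cannot be removed. Section 5 discusses limitations and open questions.

## 2.0 Background and Related Work

Throughout, $V$ is a set of $n$ variables. Juxtaposition of sets denotes union, a vertex is identified with its singleton, and logarithms are natural.

### 2.1 Conditional Independence

Let $\nu=\bigotimes_{v\in V}\nu_v$ be a $\sigma$-finite product measure on $\mathcal X=\prod_v\mathcal X_v$. All densities are relative to $\nu$. Let $P$ have density $f$, let $E$ denote expectation under $P$, and put $f_S\equiv\int f\,d\nu_{V\setminus S}$.

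Fix a finite-valued probability density $\rho_v$ on each $\mathcal X_v$, and put $\rho_S\equiv\prod_{v\in S}\rho_v$. For $v\notin C$, define $f_{v|C}\equiv f_{vC}/f_C$ where $0<f_C<\infty$, replacing infinite values by zero. Elsewhere define $f_{v|C}\equiv\rho_v$. Then $f_{v|C}$ is finite, is positive $P$-a.e., and integrates to one in $x_v$ for every $x_C$.

For a disjoint triple $\tau=\langle A,B\mid C\rangle$, the mutual information rate and its mean are

$$\phi_\tau\equiv\log f_{ABC}+\log f_C-\log f_{AC}-\log f_{BC},\qquad I_\tau\equiv E\,\phi_\tau .$$

The next facts are standard; see [3] for the second.

**Lemma 2.1.1.** *For every disjoint triple $\tau$:*

*i. $I_\tau\in[0,\infty]$, and $I_\tau=0$ if and only if $\phi_\tau=0$ $P$-a.e., if and only if $\tau$ holds in $P$;*

*ii. $E|\phi_\tau|\le I_\tau+\sqrt{2I_\tau}$;*

*iii. if $\tau$ holds in a measure $Q$ with a density, then $I_\tau\le D(P\|Q)$.*

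*Proof.* The number $I_\tau$ is the relative entropy of $f_{ABC}$ with respect to the density $f'=f_{AC}f_{BC}/f_C$, which gives (i). By $\log t\le t-1$ and Pinsker's inequality, the negative part of $\phi_\tau$ has mean at most $\int(f'-f_{ABC})^+\le\sqrt{I_\tau/2}$. This gives (ii). For (iii), $D(P\|Q)\ge D(P_{ABC}\|Q_{ABC})$. The latter is the sum of $I_\tau$, of $D(P_{AC}\|Q_{AC})$, and of the conditional relative entropy of $X_B$ given $X_C$. ∎

### 2.2 Acyclic Directed Mixed Graphs

An ADMG $\mathcal G$ has directed and bi-directed edges and no directed cycle. A path is *m*-connecting given $C$ if its non-colliders lie outside $C$ and its colliders are ancestors of $C$. The set $\mathcal I(\mathcal G)$ consists of the triples $\langle A,B\mid C\rangle$ for which no such path joins $A$ to $B$. A measure is *Markov* if it satisfies all these triples; this is the global Markov property.

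Ancestors are inclusive, and $A$ is *ancestral* if $\mathrm{an}(A)=A$. A *sink* of $A$ is a member of $A$ with no child in $A$. The *components* of a set $B$ are the connected components of its induced bi-directed subgraph. The components of $V$ are the *districts* of $\mathcal G$. We write $\mathrm{cl}(B)\equiv B\cup\mathrm{pa}(B)$.

A *head* is a non-empty set $H$ that lies in one component of $\mathrm{an}(H)$ and in which no member is a proper ancestor of another. A *consistent order* is a total order in which parents precede children.

**Theorem 2.2.1** (Theorem 2 [13]). *Let $A$ be an ancestral set, $b$ a sink of $A$, and $D$ the component of $A$ containing $b$. Then*

$$\langle b,\;A\setminus\mathrm{cl}(D)\mid \mathrm{cl}(D)\setminus b\rangle\in\mathcal I(\mathcal G).\tag{1}$$

*A probability measure is Markov if and only if it satisfies all triples of this form.*

### 2.3 Structural Imsets

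An imset is an integer-valued function on the subsets of $V$, and $\delta_S$ is the indicator of $S$. For $\tau=\langle A,B\mid C\rangle$, put $u_\tau\equiv\delta_{ABC}+\delta_C-\delta_{AC}-\delta_{BC}$. An imset $u$ is *structural* if it is a non-negative rational combination of the $u_\tau$. Its model $\mathcal I(u)$ consists of those $\tau$ for which $u-cu_\tau$ is such a combination for some rational $c>0$ [15]. For structural $u$, define

$$\psi_u\equiv\sum_{S\subseteq V}u(S)\log f_S,\qquad t_u(P)\equiv E\,\psi_u\in[0,\infty].$$

The multiinformation of $P$ is $m_P(S)\equiv E\log(f_S/\prod_{v\in S}f_v)$. When it is finite, $t_u(P)=u^\top m_P$.

The *m*-connecting factorization expresses $\log f$ as a sum of interaction terms over the *m*-connecting sets, minus an adjustment term. The difference between its two sides is $\psi_u$, where $u$ is the Möbius inversion of the primary imset of [1]. This imset is structural and satisfies $\mathcal I(u)=\mathcal I(\mathcal G)$ [1, Section 4.3]. The theorem that we improve therefore reads as follows.

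**Theorem 2.3.1** (Theorem 4.3.1 [1]). *Let $\mathcal G$ be a directed MAG, let $u$ be the imset just described, and let $P$ have a density and finite multiinformation. Then $\psi_u=0$ $P$-a.e. if and only if $u^\top m_P=0$, if and only if $P$ is Markov.*

### 2.4 Relation to Other Work

Andrews, Cooper, Richardson and Spirtes [2] extend the *m*-connecting factorization to ADMGs, working with positive measures. Hu and Evans [8] show that the imset without adjustment defines the model for directed MAGs whose heads have at most two vertices, but not in general. They also give a smaller imset that always defines the model. Their power DAGs pass between heads by marginalizing vertices, as our recursion does. Lagrange and Isambert [11] use the unadjusted expression to estimate the likelihood. Kenig [10] bounds the conditional mutual informations of graphical separations in terms of one another. To our knowledge, no earlier work determines $K_{\mathcal G}$ for general ADMGs up to an error independent of the sample spaces.

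Our upper bound borrows from the theory of non-signalling games, whose constraints are the Markov property of one special family of graphs. For two players, a sub-non-signalling strategy is dominated by a non-signalling one. This is due to Ito [9]; see also [12, Lemma 2]. Lemma 3.4.3 applies that step recursively. For $k$ players, Holmgren and Yang [7] and Holden and Kalai [6] convert perfect or nearly perfect sub-non-signalling strategies at the cost of a constant factor. The factor in [6] is $2^{-O(k^2)}$, and $k^{-3k}$ under a stronger hypothesis. The idea of paying such a factor to make room for exact marginals is theirs. Lemma 3.4.2 realizes it pointwise on an arbitrary ADMG, using alternating sums modeled on the Möbius parametrizations of [4, 5].

## 3.0 Envelopes

Throughout this section, $\mathcal G$ is an ADMG over $V$, and $P$ is any probability measure with a density $f$.

### 3.1 Preliminaries

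**Definition** (*block*). A *block* is a component of an ancestral set. For a block $D$, let $\mathrm{hd}(D)$ be the set of members of $D$ with no proper descendant in $D$. A set $B$ is *admissible* if all its components are blocks. In that case $\mathrm{hd}(B)$ is the union of $\mathrm{hd}(D)$ over the components $D$ of $B$.

Ancestral sets are admissible. The map $D\mapsto\mathrm{hd}(D)$ is a bijection from blocks to heads, and $\mathrm{cl}(D)$ is the union of the head and its tail in the sense of [5].

**Lemma 3.1.1.** *Let $D$ be a block and $h\in\mathrm{hd}(D)$.*

*i. $D$ is a component of $\mathrm{an}(D)$, and $h$ is a sink of $\mathrm{an}(D)$. In particular, $h$ has no child in $D$.*

*ii. $D\setminus h$ is admissible, $\mathrm{hd}(D)\setminus h\subseteq\mathrm{hd}(D\setminus h)$, and $\mathrm{cl}(D\setminus h)\subseteq\mathrm{cl}(D)\setminus h$.*

*iii. If $b$ is a sink of an ancestral set $A$, then $b\in\mathrm{hd}(D')$ for every block $D'$ with $b\in D'\subseteq A$.*

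*Proof.* If $D$ is a component of an ancestral set $A$, then $D\subseteq\mathrm{an}(D)\subseteq A$. So $D$ is a component of $\mathrm{an}(D)$. A child of $h$ in $\mathrm{an}(D)$ would give $h$ a proper descendant in $D$. This proves (i).

Consequently $\mathrm{an}(D)\setminus h$ is ancestral, and its components include those of $D\setminus h$. A vertex with no proper descendant in $D$ has none in a subset of $D$. Together with (i), this proves (ii).

For (iii), a directed path from $b$ to another member of $A$ stays in $A$, so it would give $b$ a child in $A$. ∎

**Definition** (*envelope*). Put $g_\varnothing\equiv1$. For a block $D$ and an admissible set $B$, define recursively

$$g_D\equiv\min_{h\in\mathrm{hd}(D)}\;f_{h|\mathrm{cl}(D)\setminus h}\;g_{D\setminus h},\qquad g_B\equiv\prod_{D\text{ component of }B}g_D .\tag{2}$$

The *envelope* of $f$ is $g\equiv g_V$. The *envelope factorization* is the equation $f=g$, and its *defect* is $\Delta_{\mathcal G}(P)\equiv E\log(f/g)$.

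By induction, $g_B$ is finite, is positive $P$-a.e., and depends only on $x_{\mathrm{cl}(B)}$.

**Definition** (*scheme*). A *scheme* $\sigma$ for an admissible set $B$ chooses, in each component $D$ of $B$, a vertex $h\in\mathrm{hd}(D)$ and a scheme for $D\setminus h$. Each $v\in B$ is chosen exactly once, from a block that we denote $D^\sigma_v$. Put

$$C^\sigma_v\equiv\mathrm{cl}(D^\sigma_v)\setminus v,\qquad f^\sigma\equiv\prod_{v\in B}f_{v|C^\sigma_v}.$$

Unfolding (2) gives $g_B=\min_\sigma f^\sigma$, where $\sigma$ ranges over the schemes for $B$.

**Lemma 3.1.2.** *If $D$ is a block and $h\in\mathrm{hd}(D)$, then*

$$\int g_D\,d\nu_h\le g_{D\setminus h}.\tag{3}$$

*If $b$ is a sink of an ancestral set $A$ and $D$ is its component in $A$, then*

$$g_A\le f_{b|\mathrm{cl}(D)\setminus b}\;g_{A\setminus b}.\tag{4}$$

*For every ancestral $A$, we have $\int g\,d\nu_{V\setminus A}\le g_A$ and $\int g_A\,d\nu_A\le1$.*

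*Proof.* In (2), bound the minimum by its $h$-th term. The function $g_{D\setminus h}$ does not depend on $x_h$, so integration gives (3). Bounding by the $b$-th term and multiplying by the other components of $A$ gives (4). Hence $\int g_A\,d\nu_b\le g_{A\setminus b}$.

Now remove the vertices of $V\setminus A$, and then those of $A$, each in reverse consistent order. Every vertex is a sink of the current ancestral set when it is removed. The last two claims follow. ∎

Since $\int g\,d\nu\le1$, the inequality $\log t\le t-1$ shows that $\Delta_{\mathcal G}(P)\in[0,\infty]$. It also shows that the defect is zero exactly when $f=g$ $P$-a.e.

### 3.2 Factorization Implies Markov

**Lemma 3.2.1.** *If $f=g$ $P$-a.e., then $P$ is Markov.*

*Proof.* The hypothesis gives $f\le g$ $\nu$-a.e. By Lemma 3.1.2, $f_A\le g_A$ a.e. for every ancestral $A$. Since $\int g_A\le1=\int f_A$, we have $f_A=g_A$ a.e. Then (4) gives

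$$f_A\le f_{b|\mathrm{cl}(D)\setminus b}\,f_{A\setminus b}\quad\text{a.e.}$$

Both sides integrate to one, so they are equal a.e. This is the statement (1), and Theorem 2.2.1 applies. ∎

### 3.3 Markov Implies Factorization

**Lemma 3.3.1.** *Let $\sigma$ be a scheme for $V$. Then $\log f-\log f^\sigma$ is $P$-a.e. an integer combination of the rates $\phi_\tau$ with $\tau\in\mathcal I(\mathcal G)$. The coefficients depend only on $\mathcal G$ and $\sigma$. In particular, if $P$ is Markov, then $f=f^\sigma=g$ $P$-a.e.*

*Proof.* Write $\alpha\approx\beta$ when $\alpha-\beta$ is such a combination. If $b$ is a sink of an ancestral set $A$ and $D$ is its component, then

$$\log f_A\approx\log f_{b|\mathrm{cl}(D)\setminus b}+\log f_{A\setminus b},\tag{5}$$

because the difference is the rate of the triple (1).

Fix a consistent order. For admissible $B$, let $e_B$ be $\log f^\sigma$ for the scheme that always chooses the last vertex of the current block. Then $e_B$ is additive over components. Applying (5) with $b$ last in $A$, induction gives $\log f_A\approx e_A$ for every ancestral $A$.

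Now let $D$ be any block, let $h\in\mathrm{hd}(D)$, and put $A=\mathrm{an}(D)$. By Lemma 3.1.1(i), relation (5) holds with $b=h$. Also $e_A-e_{A\setminus h}=e_D-e_{D\setminus h}$. Therefore

$$e_D\approx\log f_{h|\mathrm{cl}(D)\setminus h}+e_{D\setminus h}.$$

Induction on $|B|$ gives $e_B\approx\log f^\sigma$ for every scheme $\sigma$ for every admissible $B$. Take $B=V$ and use $\log f\approx e_V$. The last claim follows from Lemma 2.1.1(i). ∎

### 3.4 Markov Densities Above the Envelope

The functions $g_D$ factorize as the model requires, but they satisfy its marginalization identities only as the inequalities (3). We now turn these inequalities into equalities.

**Lemma 3.4.1.** *For each block $D$, let $w_D\ge0$ be a finite measurable function of $x_{\mathrm{cl}(D)}$. Extend $w$ to admissible sets by taking products over components, with $w_\varnothing=1$. Suppose that $\int w_A\,d\nu_b=w_{A\setminus b}$ whenever $b$ is a sink of an ancestral set $A$. Then $w_V$ is the density of a Markov probability measure.*

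*Proof.* Removing sinks as in Lemma 3.1.2 shows that $w_V$ integrates to one and has marginal $w_A$ on every ancestral $A$. Let $b$ be a sink of $A$ with component $D$. Then $w_A$ is the product of $w_D$, a function of $x_{\mathrm{cl}(D)}$, and a function of $x_{A\setminus b}$. So (1) holds, and Theorem 2.2.1 applies. ∎

**Lemma 3.4.2.** *There is a Markov probability density $q$ such that, at every point,*

$$q\;\ge\;g\prod_{U}|U|^{-|U|},$$

*where $U$ ranges over the districts of $\mathcal G$.*

*Proof.* For a block $D$ contained in a district of size $d$, put $r_D\equiv d^{-|D|}g_D$. Let $v\in L\subseteq\mathrm{hd}(D)$. We claim that

$$\int r_D\,d\nu_L\;\le\;\frac1d\prod_{D'}\int r_{D'}\,d\nu_{L\cap D'},\tag{6}$$

where $D'$ ranges over the components of $D\setminus v$. To see this, integrate first over $x_v$ and use (3). No member of $L$ has a child in $D$. Hence each remaining variable of $L$ occurs only in the factor whose block contains it, and the integral splits. By Lemma 3.1.1(ii), $L\cap D'\subseteq\mathrm{hd}(D')$. So (6) and induction on $|L|$ also show that all these integrals are finite.

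*Construction.* For a block $D$ and an admissible set $S$, define

$$a_D\equiv\sum_{L\subseteq\mathrm{hd}(D)}(-1)^{|L|}\rho_L\int r_D\,d\nu_L,\qquad w_S\equiv\sum_{\substack{B\subseteq S\\ B\text{ admissible}}}\rho_{S\setminus B}\prod_{D\text{ component of }B}a_D .$$

The function $w_S$ depends only on $x_{\mathrm{cl}(S)}$. A subset of $S$ is admissible exactly when its intersection with each component of $S$ is admissible. Hence $w_S$ is the product of $w_C$ over the components $C$ of $S$.

*Marginalization.* If $h\in\mathrm{hd}(D)$, then $\int a_D\,d\nu_h=0$, since the terms indexed by $L$ and $Lh$ cancel for each $L\not\ni h$.

Let $b$ be a sink of an ancestral set $A$, and consider the term of $w_A$ indexed by $B$. If $b\notin B$, then only the factor $\rho_b$ depends on $x_b$. If $b\in B$, then only the factor $a_D$ with $b\in D$ depends on $x_b$. In this case $b\in\mathrm{hd}(D)$ by Lemma 3.1.1(iii), so the term integrates to zero. Therefore $\int w_A\,d\nu_b=w_{A\setminus b}$.

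*Positivity.* Let $C$ be a block in a district of size $d$. Call $(B,L)$ a *pair* if $B\subseteq C$ is admissible and $L\subseteq\mathrm{hd}(B)$. Expanding each $a_D$ gives

$$w_C=\sum_{(B,L)}(-1)^{|L|}\,T(B,L),\qquad T(B,L)\equiv\rho_{(C\setminus B)\cup L}\prod_{D\text{ component of }B}\int r_D\,d\nu_{L\cap D}\;\ge0 .$$

If $v\in L$, then $(B\setminus v,L\setminus v)$ is a pair by Lemma 3.1.1(ii). The two pairs have the same factor $\rho$, so (6) gives

$$T(B,L)\le\frac1d\,T(B\setminus v,L\setminus v).$$

For each pair with $|L|$ odd, select one $v\in L$ and charge the pair to $(B\setminus v,L\setminus v)$. A pair $(B',L')$ with $|L'|$ even is charged at most once for each $v\in C\setminus B'$, hence at most $d$ times. Its term therefore covers all the negative terms charged to it. The pair $(C,\varnothing)$ is never charged. Consequently

$$w_C\ge T(C,\varnothing)=d^{-|C|}g_C\ge0 .$$

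By Lemma 3.4.1, $q=w_V$ is a Markov density. Multiplying the last inequality over the districts gives the stated bound. ∎

When heads are small, nothing is lost.

**Lemma 3.4.3.** *If every head has at most two vertices, then there is a Markov probability density $q$ with $q\ge g$ at every point.*

*Proof.* By induction on $|D|$, we construct finite functions $w_D\ge g_D$ of $x_{\mathrm{cl}(D)}$ such that $\int w_D\,d\nu_h=w_{D\setminus h}$ for all $h\in\mathrm{hd}(D)$. The other components of an ancestral set do not involve its sink, so Lemma 3.4.1 then applies.

If $\mathrm{hd}(D)=\{h\}$, put $w_D\equiv f_{h|\mathrm{cl}(D)\setminus h}\,w_{D\setminus h}$.

If $\mathrm{hd}(D)=\{h,k\}$, put

$$\alpha\equiv w_{D\setminus h}-\int g_D\,d\nu_h,\qquad\beta\equiv w_{D\setminus k}-\int g_D\,d\nu_k .$$

Both are non-negative by (3) and the inductive hypothesis. Moreover, $\alpha$ does not depend on $x_h$, and $\beta$ does not depend on $x_k$. By Lemma 3.1.1 and the inductive hypothesis,

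$$\int\alpha\,d\nu_k=\int\beta\,d\nu_h=w_{D\setminus hk}-\int g_D\,d\nu_{hk}\equiv\gamma .$$

Put $w_D\equiv g_D+\alpha\beta/\gamma$ where $\gamma>0$, and $w_D\equiv g_D+\alpha\rho_h+\beta\rho_k$ where $\gamma=0$. In both cases $\int w_D\,d\nu_h=\int g_D\,d\nu_h+\alpha=w_{D\setminus h}$. The same holds for $k$ by symmetry. ∎

### 3.5 A Bound on All Markov Densities

We next show that no Markov density exceeds the envelope by much on average. The difficulty is that the minimizing scheme varies with the point $x$. We control all schemes at once by cutting them into chains, following the heavy path decomposition of Sleator and Tarjan [14]. Define

$$\lambda(\mathcal G)\equiv\sum_{U:\,|U|\ge2}2|U|\log^2(2|U|),$$

where $U$ ranges over the districts.

**Lemma 3.5.1.** *Let $Q$ be Markov with density $q$, and suppose that $D(P\|Q)<\infty$. Then $\log(q/g)$ has an integrable positive part under $P$, and $E\log(q/g)\le\lambda(\mathcal G)$.*

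*Proof.* For a block $D$ and $h\in\mathrm{hd}(D)$, put

$$R_{h,D}\equiv\frac{q_{h|\mathrm{cl}(D)\setminus h}}{f_{h|\mathrm{cl}(D)\setminus h}},\qquad\text{so that}\qquad E\big[R_{h,D}\mid X_{\mathrm{cl}(D)\setminus h}\big]\le1 .\tag{7}$$

Lemma 3.3.1, applied to $Q$, gives $q=q^\sigma$ $Q$-a.e. for every scheme $\sigma$. Since $P\ll Q$, this also holds $P$-a.e. Schemes are chosen independently in different districts. Hence, $P$-a.e.,

$$\log\frac qg=\sum_UY_U,\qquad Y_U\equiv\max_{\sigma\text{ scheme for }U}\;\sum_{v\in U}\log R_{v,D_v^\sigma}.$$

If $U=\{v\}$, then $Y_U=\log R_{v,U}\le R_{v,U}-1$, so $EY_U\le0$. Suppose now that $d=|U|\ge2$.

*Chains.* A *chain* is a sequence $c=(v_1,D_1),\dots,(v_m,D_m)$ in which:

- $D_1\subseteq U$ is a block and $v_i\in\mathrm{hd}(D_i)$ for all $i$;
- $D_{i+1}$ is a component of $D_i\setminus v_i$;
- $D_m=\{v_m\}$.

Put $s(c)\equiv|D_1|$ and $R_c\equiv\prod_iR_{v_i,D_i}$. By Lemma 3.1.1(ii), the factors with $i\ge2$ depend only on $x_{\mathrm{cl}(D_1)\setminus v_1}$. So (7) and induction on $m$ give $ER_c\le1$.

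There are at most $d^s$ chains with $s(c)=s$. Indeed, list $v_1,\dots,v_m$ followed by the remaining vertices of $D_1$. This list determines $D_1$. It then determines each $D_{i+1}$ as the component containing $v_{i+1}$, and $m$ as the first index with $|D_m|=1$. Therefore

$$Z\equiv1+\sum_c(2d)^{-s(c)}R_c$$

satisfies $Z\ge1$ and $EZ\le2$. Moreover, $R_c\le(2d)^{s(c)}Z$ for every chain $c$.

*Decomposition.* Let $\sigma$ be a scheme for $U$. Start a chain at $U$. Whenever $\sigma$ removes a vertex from a block, continue the chain in a largest remaining component, and start a new chain at every other component. This partitions the pairs $(v,D_v^\sigma)$ into at most $d$ chains.

A component that starts a new chain has at most half as many vertices as the block it came from. So each vertex lies in the initial block of at most $1+\log_2d$ chains. The sum of $s(c)$ over these chains is therefore at most $d\log_2(2d)$. This holds for every $\sigma$, and hence

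$$Y_U\le d\log_2(2d)\log(2d)+d\log Z .$$

By Jensen's inequality, $E\log Z\le\log2$. Thus, for $d\ge2$,

$$EY_U\le\frac{d\log^2(2d)}{\log2}+d\log2\le2d\log^2(2d).$$

Each $Y_U$ has been bounded above by an integrable function. Summing over districts completes the proof. ∎

### 3.6 Formalization and Alternatives

Put $\kappa(\mathcal G)\equiv0$ if every head has at most two vertices. Otherwise put $\kappa(\mathcal G)\equiv\sum_U|U|\log|U|$, summed over districts. Then $\kappa(\mathcal G)\le n\log n$ and $\lambda(\mathcal G)\le2n\log^2(2n)$. Both are zero for a DAG.

**Theorem 3.6.1.** *Let $\mathcal G$ be an ADMG, and let $P$ be a probability measure with density $f$ relative to a $\sigma$-finite product measure. Then*

$$\Delta_{\mathcal G}(P)-\lambda(\mathcal G)\;\le\;K_{\mathcal G}(P)\;\le\;\Delta_{\mathcal G}(P)+\kappa(\mathcal G).\tag{8}$$

*Furthermore, let $u$ be a structural imset with $\mathcal I(u)=\mathcal I(\mathcal G)$. There is a constant $c>0$, depending only on $\mathcal G$ and $u$, such that*

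$$c^{-1}\,t_u(P)\;\le\;K_{\mathcal G}(P)\;\le\;c\Big(t_u(P)+\sqrt{t_u(P)}\Big)+\kappa(\mathcal G).\tag{9}$$

*Lastly, the following are equivalent:*

*i. $f=g$ $P$-a.e.;*

*ii. $\Delta_{\mathcal G}(P)=0$;*

*iii. $\psi_u=0$ $P$-a.e.;*

*iv. $t_u(P)=0$;*

*v. $P$ satisfies the global Markov property for $\mathcal G$.*

*Proof.* (8): Lemma 3.4.2 or 3.4.3 gives a Markov density $q\ge e^{-\kappa(\mathcal G)}g$. Then $E\log(f/q)\le\Delta_{\mathcal G}(P)+\kappa(\mathcal G)$, which is the upper bound. If $Q$ is Markov and $D(P\|Q)<\infty$, then Lemma 3.5.1 gives

$$\Delta_{\mathcal G}(P)=E\log\frac fq+E\log\frac qg\le D(P\|Q)+\lambda(\mathcal G).$$

Taking the infimum over $Q$ gives the lower bound.

(9): Write $u=\sum_\tau c_\tau u_\tau$ with all $c_\tau>0$. Every $\tau$ in this sum belongs to $\mathcal I(u)=\mathcal I(\mathcal G)$. By Lemma 2.1.1(iii),

$$t_u(P)=\sum_\tau c_\tau I_\tau\le K_{\mathcal G}(P)\sum_\tau c_\tau,$$

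which is the lower bound.

Conversely, for each $\tau\in\mathcal I(\mathcal G)$ there is $c'_\tau>0$ such that $u-c'_\tau u_\tau$ is a non-negative combination of imsets of triples. Hence

$$c'_\tau I_\tau\le t_u(P)\qquad\text{for all }\tau\in\mathcal I(\mathcal G).\tag{10}$$

By Lemma 3.3.1, there is a constant $c''$ depending only on $\mathcal G$ such that

$$\Delta_{\mathcal G}(P)=E\max_\sigma\log\frac f{f^\sigma}\le\sum_\sigma E\Big|\log\frac f{f^\sigma}\Big|\le c''\sum_{\tau\in\mathcal I(\mathcal G)}E|\phi_\tau| .$$

Apply Lemma 2.1.1(ii) and (10) to the right side, and then use (8).

(i ⇔ ii): This was noted after Lemma 3.1.2.

(i ⇔ v): This is Lemmas 3.2.1 and 3.3.1.

(v ⇒ iii ⇒ iv ⇒ v): If $P$ is Markov, then every term of $\psi_u=\sum_\tau c_\tau\phi_\tau$ vanishes $P$-a.e. Taking expectations gives (iv). Finally, (iv), (10) and Lemma 2.1.1(i) give (v). ∎

Theorem 2.3.1 is the equivalence of (iii), (iv) and (v) for one choice of $u$, under the added assumptions that $\mathcal G$ is a directed MAG and that $m_P$ is finite. Inequality (9) says that the *m*-connecting factorization measures $K_{\mathcal G}$ up to multiplicative and additive constants. Inequality (8) says that the envelope factorization, which needs neither a total order nor an adjustment term, measures it up to an additive constant alone.

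The theorem has an alternative form in terms of likelihood. Let $\mathcal X$ be finite, and let $\hat g$ be the envelope of the empirical distribution of $x^1,\dots,x^m$. Subtracting the empirical entropy in (8) gives

$$-\kappa(\mathcal G)\;\le\;\sup_{q\text{ Markov}}\frac1m\sum_{i=1}^m\log q(x^i)\;-\;\frac1m\sum_{i=1}^m\log\hat g(x^i)\;\le\;\lambda(\mathcal G).$$

This holds for every data set and any number of categories.

### 3.7 Worked-out Examples

For a DAG, every block is a single vertex and there is one scheme. The envelope is $\prod_vf_{v|\mathrm{pa}(v)}$, and (8) is the classical identity $K_{\mathcal G}=\Delta_{\mathcal G}$.

For $a\to b\leftrightarrow c\leftarrow d$, the envelope is

$$g=f_a\,f_d\,\min\{f_{b|acd}\,f_{c|d},\;f_{c|abd}\,f_{b|a}\}.$$

All heads have at most two vertices, so $\kappa(\mathcal G)=0$.

For the bi-directed cycle $a\leftrightarrow b\leftrightarrow c\leftrightarrow d\leftrightarrow a$, the model is defined by $a\perp\!\!\!\perp c$ and $b\perp\!\!\!\perp d$. Removing $a$ and then $c$ gives $f^\sigma=f\,f_bf_d/f_{bd}$. Removing $a$ and then $b$ gives $f^\sigma=f$. The other schemes are symmetric to these. Hence, $P$-a.e.,

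$$\log(f/g)=\max\{0,\phi_{a,c},\phi_{b,d}\},$$

whereas the error of the *m*-connecting factorization is $\phi_{a,c}+\phi_{b,d}$.

Let $X_a=X_c$ and $X_b=X_d$ be independent and uniform on $\mathbb Z_N$. The two expected errors are then $\log N$ and $2\log N$. Lemma 2.1.1(iii) gives $K_{\mathcal G}(P)\ge\log N$. The uniform distribution on $\{x_a-x_c=x_b-x_d\}$ is Markov and attains this value. So the envelope is exact in this example.

## 4.0 Asymptotic Behavior and Sharpness

### 4.1 Asymptotic Behavior

For a scheme $\sigma$ for $V$, define the imset

$$u_\sigma\equiv\delta_V-\delta_\varnothing-\sum_{v\in V}\big(\delta_{vC^\sigma_v}-\delta_{C^\sigma_v}\big).$$

For a DAG this is the standard imset. Regard the product $P^{\otimes m}$ as a measure over $V$ in which vertex $v$ takes values in $\mathcal X_v^m$.

**Corollary 4.1.1.** *If $\mathcal G$ is an ADMG and $P$ has a density and finite multiinformation, then*

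$$\lim_{m\to\infty}\frac1mK_{\mathcal G}(P^{\otimes m})\;=\;\max_\sigma\,u_\sigma^\top m_P\;\le\;K_{\mathcal G}(P).$$

*Proof.* For each vertex $v$, we have $\sum_{S\ni v}u_\sigma(S)=0$. Hence

$$\log\frac f{f^\sigma}=\sum_Su_\sigma(S)\log\frac{f_S}{\prod_{v\in S}f_v},$$

which is integrable with mean $u_\sigma^\top m_P$. For $P^{\otimes m}$, the corresponding function is a sum of $m$ independent copies of this one. There are finitely many schemes, so the law of large numbers in $L^1$ gives

$$\frac1m\Delta_{\mathcal G}(P^{\otimes m})\to\max_\sigma u_\sigma^\top m_P .$$

The constants in (8) do not depend on $m$, which gives the limit. Products of Markov measures are Markov, so $K_{\mathcal G}(P^{\otimes m})\le mK_{\mathcal G}(P)$. ∎

Suppose that a fixed real vector $u$ made $|u^\top m_P-K_{\mathcal G}(P)|$ bounded over all $P$ on finite spaces. Applying this to $P^{\otimes m}$ would force $u^\top m_P=\max_\sigma u_\sigma^\top m_P$. For the bi-directed four-cycle, the right side is $\max\{I_{a,c},I_{b,d}\}$. This is not additive over products: take one factor in which only $a$ and $c$ are dependent, and another in which only $b$ and $d$ are. So no such $u$ exists, and no choice of adjustment term gives the *m*-connecting factorization the accuracy of (8).

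### 4.2 Necessity of the Additive Term

For $k\ge3$, let $\mathcal G_k$ have vertices $s_1,\dots,s_k,o_1,\dots,o_k$. Its edges are $s_i\to o_i$ for all $i$, together with $s_i\to s_j$ and $o_i\leftrightarrow o_j$ for all $i<j$. We use the same symbols for the variables, and call $s=(s_1,\dots,s_k)$ the *setting*. Write $[k]=\{1,\dots,k\}$.

A measure is Markov for $\mathcal G_k$ exactly when

$$o_I\perp\!\!\!\perp s_{[k]\setminus I}\mid s_I\qquad\text{for all }I\subseteq[k].\tag{11}$$

These triples are *m*-separations. Indeed, a path from $o_I$ to $s_{[k]\setminus I}$ first leaves the $o$-vertices along some edge $o_l\leftarrow s_l$. It is blocked at $s_l$ if $l\in I$, and at $o_l$ otherwise. Conversely, (11) implies every triple (1) by decomposition and weak union. The graph $\mathcal G_k$ is a directed MAG, and $\kappa(\mathcal G_k)=k\log k$.

**Proposition 4.2.1.** *For every $k\ge3$ and $\eta>0$, there is a strictly positive $P$ on a finite sample space with*

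$$\Delta_{\mathcal G_k}(P)\le\eta\qquad\text{and}\qquad K_{\mathcal G_k}(P)\ge\log\big((k-1)!\big)-\eta .$$

*Proof.* All coordinates take values in $\mathbb Z_N$. Let $s_1=\theta=(\theta_2,\dots,\theta_k)$. For $i\ge2$, let $s_i=(\xi_{ij})_{j\in[k]\setminus\{1,i\}}$. Call a pair $\{i,j\}\subseteq[k]\setminus1$ *tied* if $\xi_{ij}-\xi_{ji}=\theta_i-\theta_j$.

For $I\ni1$, let $\mu_I$ be uniform on the settings in which every pair meeting $I$ is tied. Put $\mu\equiv\mu_{[k]}$. Under $\mu_I$, the vector $\theta$ is uniform. Given $\theta$, the couples $(\xi_{ij},\xi_{ji})$ are independent, and each single coordinate is uniform. Two facts follow:

- (a) for $j\notin I$, the law of $s_{Ij}$ is the same under $\mu_I$ and $\mu$;
- (b) for distinct $i,j\notin I$, the couple $(s_i,s_j)$ is independent of $\theta$ under $\mu_I$.

*A Markov measure.* Under $P_0$, draw $s$ from $\mu$, draw $o_1$ uniformly and independently, and put $o_i=o_1+\theta_i$ for $i\ge2$. If $1\in I$, then the law of $o_I$ given $s$ depends only on $\theta$. If $1\notin I$, then $o_I$ is uniform subject to $o_i-o_j=\xi_{ij}-\xi_{ji}$. So $P_0$ satisfies (11).

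*Positive Markov measures.* Let $Q$ be strictly positive and Markov. Then $Q(o_I\mid s)$ depends only on $s_I$, at every setting $s$. For $I\ni1$, define

$$W_I\equiv\{o_i=o_1+\theta_i\text{ for all }i\in I\setminus1\},\qquad\epsilon_I\equiv\sum_s\mu(s)\,Q(W_I\mid s).$$

Fix $I\ne[k]$, draw $s$ from $\mu_I$, and draw $o$ from $Q(\cdot\mid s)$. By (a), the events $W_I$ and $W_{Ij}\subseteq W_I$ have probabilities $\epsilon_I$ and $\epsilon_{Ij}$. For distinct $i,j\notin I$, the event $W_{Ii}\cap W_{Ij}$ implies $o_i-o_j=\theta_i-\theta_j$. By (b), $(o_i,o_j)$ is independent of $\theta$, so this has probability $1/N$. Bonferroni's inequality gives

$$\epsilon_I\ge\sum_{j\notin I}\epsilon_{Ij}-k^2/N .$$

Let $\bar\epsilon_m$ be the average of $\epsilon_I$ over the sets $I\ni1$ of size $m$. Then $\bar\epsilon_1=1$ and $\bar\epsilon_{m+1}\le\bar\epsilon_m/(k-m)+k^2/N$. Hence

$$\epsilon_{[k]}\le\omega\equiv\frac1{(k-1)!}+\frac{k^3}N .$$

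Take $N$ large enough that $\omega<1$.

*Perturbation.* Let $P_\varepsilon$ be the mixture of $P_0$ and the uniform distribution, with weights $1-\varepsilon$ and $\varepsilon$. On the support of $P_0$, the ratio $f/g$ for $P_\varepsilon$ tends to one as $\varepsilon\to0$, by Lemma 3.3.1 and continuity. At every other point, $f=\varepsilon/|\mathcal X|$ and $g\ge(\varepsilon/|\mathcal X|)^{2k}$. Therefore $\Delta_{\mathcal G_k}(P_\varepsilon)\to0$.

A Markov $Q$ with $D(P_\varepsilon\|Q)<\infty$ is strictly positive. Form $\tilde Q$ by replacing its law of $s$ with that of $P_\varepsilon$. By the chain rule, this does not increase the relative entropy. Now $P_\varepsilon(W_{[k]})\ge1-\varepsilon$ and $\tilde Q(W_{[k]})\le\omega+\varepsilon$. Data processing gives, for small $\varepsilon$,

$$K_{\mathcal G_k}(P_\varepsilon)\ge(1-\varepsilon)\log\frac1{\omega+\varepsilon}-H_2(\varepsilon),$$

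where $H_2$ is binary entropy. Choose $N$ large and then $\varepsilon$ small. ∎

Since $\log((k-1)!)=(1-o(1))\,k\log k$, the constant $\kappa(\mathcal G_k)$ is asymptotically exact. The proof also shows that $K_{\mathcal G_k}$ jumps by at least $\log(1/\omega)$ at $P_0$. So every formula that is continuous in $P$ on each finite sample space has worst-case error at least $\frac12\log((k-1)!)$. With $n=2k$, the error bound in (8) is therefore optimal among such formulas up to a factor $O(\log n)$.

If every head has at most two vertices, then (8) and Pinsker's inequality put $P$ within total variation distance $\sqrt{\Delta_{\mathcal G}(P)/2}$ of the model. With a head of size three, there may be no bound that tends to zero with the defect uniformly over sample spaces. The following example uses three incompatible parity constraints, as does the anti-correlation game discussed in [12].

**Proposition 4.2.2.** *Let $\mathcal G$ be $\mathcal G_3$ without the edge $s_2\to s_3$. For every $N\ge2$, there is a measure $P$ on a finite sample space with $\Delta_{\mathcal G}(P)=\frac12\log\frac N{N-1}$ whose total variation distance from every Markov measure is at least $1/12$.*

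*Proof.* The triples (11) remain *m*-separations in $\mathcal G$, and so is $s_2\perp\!\!\!\perp s_3\mid s_1$. Under $P$, let $o_1=o_2$ be a fair bit independent of $s$. Choose one of the following cases with probability $1/2$ each:

- $s_1=0$, the couple $(s_2,s_3)$ is uniform on distinct pairs from $[N]$, and $o_3=o_1$;
- $s_1=s_2=s_3$ is uniform on $[N]$, and $o_3=1-o_1$.

Under $P$, we have $o_1=o_3$ exactly when $s_1=0$, and $o_2=o_3$ exactly when $s_2\ne s_3$. So $P$ satisfies (11). Every scheme for the district $\{o_1,o_2,o_3\}$ then telescopes to $f_{o|s}$. Thus

$$f/g=f_{s_2s_3|s_1}/(f_{s_2|s_1}f_{s_3|s_1}).$$

This equals $N/(N-1)$ when $s_1=0$ and equals one otherwise, which gives the defect.

Let $Q$ be Markov with mass function $q$. For $y\in[N]$, define

$$F^1_y=\{s_1=0,\,s_2=y\},\qquad F^2_y=\{s_1=0,\,s_3=y\},\qquad F^3_y=\{s_2=s_3=y\},$$

$$B^1=\{o_1\ne o_2\},\qquad B^2=\{o_1\ne o_3\},\qquad B^3=\{o_2=o_3\}.$$

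Then $P(F^i_y)=p\equiv1/(2N)$ and $P(B^i\cap F^i_y)=0$. Put $\alpha^i_y\equiv Q(B^i\mid F^i_y)$, with $\alpha^i_y\equiv1$ if $Q(F^i_y)=0$.

We claim that $\sum_i\alpha^i_y\ge1$. We may assume that $F^1_y$ and $F^2_y$ have positive $Q$-probability. Since $s_2\perp\!\!\!\perp s_3\mid s_1$, so does the setting $(0,y,y)$. By (11), the conditional probability of $B^i$ at this setting is $\alpha^i_y$. The three events $B^i$ cover the sample space, which proves the claim.

Write $m=Q(F^i_y)$ and $\alpha=\alpha^i_y$. Splitting $F^i_y$ according to $B^i$ gives

$$\sum_{x\in F^i_y}|f(x)-q(x)|\;\ge\;m\alpha+\max\{0,p-m\}\;\ge\;p\alpha .$$

For fixed $i$, the events $F^i_y$ are disjoint. Summing over $y$ and $i$ gives $3\|f-q\|_1\ge Np=1/2$. So the total variation distance is at least $1/12$. ∎

## 5.0 Discussion and Future Work

### 5.1 Discussion

The envelope factorization extends both roles of the DAG factorization to ADMGs. It characterizes the model exactly, and its defect gives the relative entropy to the model up to a constant that depends only on the graph. A minimum is needed because several independence constraints can sometimes be repaired for the price of one. A sum over constraints counts that price repeatedly.

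The results have limits. The recursion (2) has one entry per head, and a graph can have exponentially many heads. The constants in (8) apply per observation. So (8) is informative when the violation of the model is large, and it does not give the precision required by a penalized likelihood score. The infimum in $K_{\mathcal G}$ is over all Markov densities, and we claim no upper bound for parametric submodels. Undirected edges are not treated.

### 5.2 Future Work

- Can $\lambda(\mathcal G)$ be reduced to $O(n\log n)$, matching Proposition 4.2.1?
- For which graphs does a small defect imply closeness to the model, uniformly over sample spaces? Heads of size at most two suffice, and heads of size three do not always suffice.
- For Gaussian $P$, does the upper bound in (8) hold, with some constant depending only on $\mathcal G$, when $Q$ must also be Gaussian?
- Is there an analogous factorization for nested Markov models?

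## Bibliography

[1] Bryan Andrews. *Inducing Sets: A New Perspective for Ancestral Graph Markov Models*. PhD thesis, University of Pittsburgh, 2022.

[2] Bryan Andrews, Gregory F Cooper, Thomas S Richardson, and Peter Spirtes. The *m*-connecting imset and factorization for ADMG models. arXiv:2207.08963, 2022.

[3] Andrew R Barron. Entropy and the central limit theorem. *The Annals of Probability*, 14:336–342, 1986.

[4] Mathias Drton and Thomas S Richardson. Binary models for marginal independence. *Journal of the Royal Statistical Society: Series B*, 70:287–309, 2008.

[5] Robin J Evans and Thomas S Richardson. Markovian acyclic directed mixed graphs for discrete data. *The Annals of Statistics*, 42:1452–1482, 2014.

[6] Dhiraj Holden and Yael Kalai. Non-signaling proofs with $O(\sqrt{\log n})$ provers are in PSPACE. In *Proceedings of the Symposium on Theory of Computing*, 2020. arXiv:1910.02590.

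[7] Justin Holmgren and Lisa Yang. The parallel repetition of non-signaling games: counterexamples and dichotomy. In *Proceedings of the Symposium on Theory of Computing*, 2019.

[8] Zhongyi Hu and Robin J Evans. Towards standard imsets for maximal ancestral graphs. *Bernoulli*, 30, 2024. arXiv:2208.10436.

[9] Tsuyoshi Ito. Polynomial-space approximation of no-signaling provers. In *Proceedings of the International Colloquium on Automata, Languages and Programming*, 2010.

[10] Batya Kenig. Approximate implication for probabilistic graphical models. arXiv:2310.13942, 2023.

[11] Nikita Lagrange and Hervé Isambert. An efficient search-and-score algorithm for ancestral graphs using multivariate information scores. arXiv:2412.17508, 2024.

[12] Cécilia Lancien and Andreas Winter. Parallel repetition and concentration for (sub-)no-signalling games via a flexible constrained de Finetti reduction. *Chicago Journal of Theoretical Computer Science*, 2016. arXiv:1506.07002.

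[13] Thomas S Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30:145–157, 2003.

[14] Daniel D Sleator and Robert E Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26:362–391, 1983.

[15] Milan Studený. *Probabilistic Conditional Independence Structures*. Springer, 2005.
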